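\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\begin{center}
{\LARGE Variable bandwidth kernel regression estimation:\\[4pt] a short proof and a correction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent\textbf{Abstract}
In this paper we give a short, self-contained proof of the theorem of Nakarmi, Sang and Ge that their ideal and true variable bandwidth regression estimators have bias of order $h_n^4$. It gives the same leading constant, covers all their bandwidth sequences, and needs only a finite error variance. We also recover their mean squared error and central limit theorem for the ideal estimator. For the true estimator these two statements are false as printed, and we prove corrected versions. The kernel $K$ in the variance must be replaced by $(3K-3uK'-u^2K'')/4$, and the mean squared error requires an additional moment condition.

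\section{Introduction}

Consider $i.i.d.$ pairs $(X_i,Y_i)$, $1\le i\le n$, from the model
\[
Y_i=r(X_i)+\varepsilon_i,
\]
where $X_i$ has density $f$, and $\varepsilon_i$ is independent of $X_i$ with mean $0$ and variance $\sigma^2<\infty$. Put $g=fr$. For a kernel $K$ and a bandwidth $b$, write $K_b(x)=K(x/b)/b$ and
\[
\hat f(x)=\frac1n\sum_{j=1}^nK_b(x-X_j),\qquad \hat g(x)=\frac1n\sum_{j=1}^nK_b(x-X_j)Y_j .
\]
When $K$ is a symmetric density, the Nadaraya-Watson estimator $\hat g/\hat f$ of $r$ typically has bias of order $b^2$.

In density estimation, Abramson \cite{Abramson} reached fourth order bias with a non-negative kernel by giving each observation its own bandwidth. Hall \cite{Hall} found a general formula for the bias of such estimators and also treated regression. McKay \cite{McKay} kept the bandwidths from becoming too large by means of the function
\[
\alpha(w)=c\,p^{1/2}(w/c^2).
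\]
Here $c>0$, and the clipping function $p\ge1$ satisfies $p(u)=u$ for $u\ge t_0$, where $t_0\ge1$.

Nakarmi, Sang and Ge \cite{NSG} applied $\alpha$ to $q=f|r'|^{1/2}$ and to its pilot estimate
\[
\hat q=\hat f\,|(\hat g/\hat f)'|^{1/2}=|\hat f\hat g'-\hat g\hat f'|^{1/2}.
\]
With the weights
\[
w_i=\alpha(q(X_i))K_h\big((t-X_i)\alpha(q(X_i))\big),\qquad
\hat w_i=\alpha(\hat q(X_i))K_h\big((t-X_i)\alpha(\hat q(X_i))\big),
\]
their \emph{ideal} and \emph{true} estimators are
\[
\bar r(t)=\frac{\sum_i w_iY_i}{\sum_i w_i},\qquad
\hat r(t)=\frac{\sum_i \hat w_iY_i}{\sum_i \hat w_i}.
\]
We read $0/0$ as $0$. The bandwidths $b$ and $h$ depend on $n$ and are called $h_{1,n}$ and $h_{2,n}$ in \cite{NSG}. The main result of that paper is that both estimators have bias $\theta(t)h^4$ to leading order, with an explicit $\theta$.

The proof in \cite{NSG}, the only one we know, expands the moments of a quotient. For the true estimator this leads to sixth moments and to case analyses of sums over four and eight pilot indices. We instead linearize each weight once in the vector $(\hat f,\hat g,\hat f',\hat g')$, which is a sample mean. Clipping makes the Taylor bound valid on all of $\mathbb R^4$, so the pilot need not be uniformly consistent. A single double sum remains, and the bias follows from second moments alone.

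Linearizing the weights and then projecting the double sum is the method developed for densities by Hall and Marron \cite{HM}, Gin\'e and Sang \cite{GS10,GS13}, and Nakarmi and Sang \cite{NS}. Theorem 5.1 of \cite{NS} already shows that the pilot changes the limiting variance of a density estimator. Our projection involves an integration by parts familiar from average derivative estimation \cite{PSS}. The denominator is bounded by a standard Poisson comparison, as in \cite[Chapter 5]{MU}.

The theorems are stated in Section \ref{main}. Section \ref{examples} gives two examples showing why corrections to \cite{NSG} are needed. Section \ref{conclusion} is a summary, and Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}

Fix a point $t$ of ${\cal D}_{rf}=\{t:q(t)\ge2t_0c^2\}$. Let $\mu_k=\int u^kK(u)du$ and $a(x)=\alpha(q(x))$. Then $a=f^{1/2}|r'|^{1/4}$ near $t$.

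\begin{assumption}\label{ass}
The kernel $K\in C^3(\mathbb R)$ is a symmetric probability density vanishing outside $[-T,T]$. The clipping function $p$ is continuous. In a neighborhood of $t$, $f$ is $C^4$ and $r$ is $C^5$.
\end{assumption}

This is implied by Assumption 1 of \cite{NSG}. For a square integrable function $Q$, define
\begin{align*}
\theta(t)&=\frac{\mu_4}{24f(t)}\left\{\Big(\frac{r}{f|r'|}\Big)^{(4)}(t)-r(t)\Big(\frac1{f|r'|}\Big)^{(4)}(t)\right\},\\
\tau_Q^2(t)&=\frac{\sigma^2|r'(t)|^{1/4}}{\sqrt{f(t)}}\int Q^2(u)du .
\end{align*}
The bias of both estimators comes from one integral.

\begin{proposition}\label{bias}
Under Assumption \ref{ass}, as $h\to0$,
\[
E\{w_1(r(X_1)-r(t))\}=f(t)\theta(t)h^4+o(h^4).
\]
\end{proposition}

We begin with the ideal estimator. The conclusions below are those of Theorems 2.1 and 2.2 of \cite{NSG}.

\begin{theorem}\label{T1}
Let Assumption \ref{ass} hold, $h\to0$ and $nh\to\infty$. Then
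\begin{align*}
E\bar r(t)&=r(t)+\theta(t)h^4+o\Big(h^4+\frac1{nh}\Big),\\
E(\bar r(t)-r(t))^2&=\theta^2(t)h^8+\frac{\tau_K^2(t)}{nh}+o\Big(h^8+\frac1{nh}\Big).
\end{align*}
\end{theorem}

\begin{theorem}\label{T2}
If in addition $h^4\sqrt{nh}\to\lambda\in[0,\infty)$, then
\[
\sqrt{nh}\,(\bar r(t)-r(t))\xrightarrow{D}N\big(\lambda\theta(t),\tau_K^2(t)\big).
\]
\end{theorem}

For the true estimator, put
\[
U=b^2+(nb^3)^{-1/2},\qquad K_*(u)=\tfrac14\{3K(u)-3uK'(u)-u^2K''(u)\}.
\]

\begin{theorem}\label{T3}
Let Assumption \ref{ass} hold, $h\to0$ and $U=o(h^2)$. Then
\begin{equation}\label{truebias}
E\hat r(t)=r(t)+\theta(t)h^4+o(h^4).
\end{equation}
If also $E\varepsilon_1^4<\infty$, then
\begin{equation}\label{truemse}
E(\hat r(t)-r(t))^2=\theta^2(t)h^8+\frac{\tau_{K_*}^2(t)}{nh}+o\Big(h^8+\frac1{nh}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{T4}
Let Assumption \ref{ass} hold, $U=o(h^2)$ and $h^4\sqrt{nh}\to\lambda\in[0,\infty)$. Then, with no moment condition beyond $\sigma^2<\infty$,
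\[
\sqrt{nh}\,(\hat r(t)-r(t))\xrightarrow{D}N\big(\lambda\theta(t),\tau_{K_*}^2(t)\big).
\]
\end{theorem}

\begin{remark}
Formula (\ref{truebias}) is the bias statement in Theorem 2.3 of \cite{NSG}. The further remainder $o(1/(nh))$ written there is $o(h^4)$, because $1/(nh)\le U^2$ for large $n$.

In \cite{NSG}, (\ref{truemse}) and Theorem \ref{T4} are stated with $\tau_K^2$ in place of $\tau_{K_*}^2$, and (\ref{truemse}) is stated without a fourth moment. The difference in the constant comes from the terms in which two pilot estimates share one observation. These are treated as negligible in the proof of Theorem 2.3 there (Case 2 for the sum $T_2$, and later $EN_{1,2}$). Lemma \ref{linear} below shows that they contribute at order $1/(nh)$.
\end{remark}

\begin{remark}
Integrate the two leading terms of (\ref{truemse}) over ${\cal D}_{rf}$. If both integrals are finite and positive, their sum is smallest at
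\[
h^*=n^{-1/9}\left(\frac{\int_{{\cal D}_{rf}}\tau_{K_*}^2(t)dt}{8\int_{{\cal D}_{rf}}\theta^2(t)dt}\right)^{1/9}.
\]
This is the optimal bandwidth of \cite{NSG} with the corrected constant.
\end{remark}

\section{Examples}\label{examples}

Take $K(u)$ proportional to $(1-u^2)^51_{|u|\le1}$, $X_1\sim N(1,1)$, $r(x)=x$, $t=0$, $b=n^{-1/7}$ and $h=n^{-1/9}$. Choose a smooth clipping function, and $c$ so small that $0\in{\cal D}_{rf}$. For any centered errors with finite variance, all hypotheses of Theorems 2.3 and 2.4 of \cite{NSG} then hold.

\begin{proposition}\label{counter}
In this setting:
\begin{enumerate}
\item[(i)] $\int K_*^2=\frac{11}8\int K^2$.
\item[(ii)] There are centered errors with finite variance for which $n^{8/9}E(\hat r(0)-r(0))^2\to\infty$.
\end{enumerate}
\end{proposition}

By (i), the variance constant printed in \cite{NSG} is wrong even for normal errors. By (ii), a finite variance alone does not imply (\ref{truemse}) with any constant.

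\section{Conclusion}\label{conclusion}

The fourth order bias found by Nakarmi, Sang and Ge holds for both estimators under their hypotheses. Estimating the bandwidth function from the data preserves the leading bias, but it changes the kernel that acts on the errors from $K$ to $K_*$. Confidence intervals centered at $\hat r(t)$ should therefore use $\tau_{K_*}^2$. Four error moments suffice for the mean squared error formula and two do not. We have not determined the weakest sufficient condition.

\section{Proofs}\label{proofs}

Throughout, $n$ is large, $\delta=(nh)^{-1/2}$, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. The positive constants $C$ and $\kappa$ do not depend on $n$ and may change from line to line.

Subtracting $r(t)$ from every $Y_i$ changes neither the weights nor $\theta(t)$. It changes the estimation error only when all weights vanish, and then by a constant. By (\ref{den}) and Lemma \ref{lower} below, this event has probability $o(\delta^2)$, so it affects none of the conclusions. We therefore assume
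\[
t=0,\qquad r(0)=0,
\]
and write $a_0=a(0)$, $\theta=\theta(0)$, $\bar r=\bar r(0)$ and $\hat r=\hat r(0)$.

Let $W=[-Th/c,Th/c]$ and $J_i=1_W(X_i)$, so that $EJ_i\le Ch$. Since $\alpha\ge c$, both $w_i$ and $\hat w_i$ vanish when $J_i=0$. Moreover $0\le w_i\le CJ_i/h$, and the substitution $x=hu$ gives
\[
d:=Ew_1\to f(0),\qquad hEw_1^2\to a_0f(0)\int K^2 .
\]
For $\bar D=n^{-1}\sum_iw_i$, independence and Bernstein's inequality give
\begin{equation}\label{den}
\|\bar D-d\|_2\le C\delta,\qquad P(\bar D<d/2)\le e^{-\kappa nh}.
\end{equation}

In the first proof, the form of the coefficients is known from \cite{Hall,McKay}, and the cancellation at order two is the observation of \cite{NSG}.

\begin{proof}[Proof of Proposition \ref{bias}]
Let $F(u,x)=f(x)a(x)K(ua(x))$. The expectation equals $\int F(u,hu)r(hu)du$, and the integrand vanishes for $|u|>T/c$. Expand $F$ in $x$ to order three and $r$ to order four. Since $r(0)=0$, the remainder in the product is $o(h^4)$, uniformly in $u$. The identity
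\[
\int u^kF(u,x)du=\mu_kf(x)/a^k(x)
\]
may be differentiated three times in $x$ under the integral. Hence, by Leibniz's rule, the coefficient of $h^k$ for $1\le k\le4$ is
\[
\sum_{j=0}^{k-1}\frac{r^{(k-j)}(0)}{j!\,(k-j)!}\int u^k\partial_x^jF(u,0)du=\frac{\mu_k}{k!}\Big(\frac{rf}{a^k}\Big)^{(k)}(0).
\]
It vanishes for odd $k$. For $k=2$, put $\phi=f/a^2=|r'|^{-1/2}$. At $0$ we have $(r\phi)''=r''\phi+2r'\phi'=(r'\phi^2)'/\phi=0$. For $k=4$, we have $f/a^4=1/(f|r'|)$, so the coefficient is $f(0)\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $\pi_i=w_i/(n\bar D)$. Then $\bar r=B+Z$, where $B=\sum_i\pi_ir(X_i)$ and $Z=\sum_i\pi_i\varepsilon_i$. Conditioning on the $X_i$ gives
\begin{equation}\label{cond}
E\bar r=EB,\qquad E\bar r^2=EB^2+\sigma^2E\sum_i\pi_i^2 .
\end{equation}
Let $\bar N=n^{-1}\sum_iw_ir(X_i)=B\bar D$, so that
\[
dB=\bar N-B(\bar D-d).
\]
Since $|B|\le Ch$ and $\|\bar N-E\bar N\|_2\le Ch\delta$, this identity and (\ref{den}) give $\|B-EB\|_2\le Ch\delta$. Taking expectations in the same identity gives $d\,EB=E\bar N-\mathrm{Cov}(B,\bar D)$. By Proposition \ref{bias},
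\begin{equation}\label{B}
EB=\theta h^4+o(h^4)+O(h\delta^2),\qquad \mathrm{Var}\,B=O(h^2\delta^2).
\end{equation}
Next, by Chebyshev's inequality,
\[
nh\sum_i\pi_i^2=\frac{h}{n\bar D^2}\sum_iw_i^2\ \xrightarrow{P}\ \frac{a_0}{f(0)}\int K^2 .
\]
The left side is at most $C$ when $\bar D\ge d/2$, and it is always at most $nh$. By (\ref{den}), its expectation has the same limit. Substitute this and (\ref{B}) into (\ref{cond}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $Q=K$ or $Q=K_*$, let
\[
S_Q=\frac{a_0}{nh}\sum_iQ(a_0X_i/h)\varepsilon_i .
\]
Then
\begin{equation}\label{clt}
nh\,ES_Q^2\to f^2(0)\tau_Q^2(0),\qquad \sqrt{nh}\,S_Q/f(0)\xrightarrow{D}N(0,\tau_Q^2(0)).
\end{equation}
The first limit follows by substitution. The second holds because the Lindeberg sum at level $\eta>0$ is at most $CE\{\varepsilon_1^2;|\varepsilon_1|>\kappa\eta\sqrt{nh}\}$, which tends to $0$.

Since $w_i=(a_0/h)K(a_0X_i/h)+O(J_i)$, we have $\|\bar DZ-S_K\|_2\le Ch\delta$. Now apply (\ref{den}), (\ref{B}) and Slutsky's theorem.
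\end{proof}

We turn to the true estimator. The condition $U=o(h^2)$ implies
\begin{equation}\label{band}
b=o(h),\quad nb^3\to\infty,\quad nh^7\to\infty,\quad \delta^2\le\frac1{nb^2}\le U^2=o(h^4).
\end{equation}
Let $v=(f,g,f',g')$. Its pilot estimate is $\hat v=n^{-1}\sum_jV_j$, where
\[
V_j(x)=\big(K_b(x-X_j),\ K_b(x-X_j)Y_j,\ K_b'(x-X_j),\ K_b'(x-X_j)Y_j\big).
\]
For $z\in\mathbb R^4$ define
\[
A(z)=\alpha(|z_1z_4-z_2z_3|^{1/2}),\qquad \Phi(u,z)=A(z)K(uA(z)).
\]
Then $hw_i=\Phi(X_i/h,v(X_i))$ and $h\hat w_i=\Phi(X_i/h,\hat v(X_i))$ for $X_i\in W$. Near $v(0)$, the function $A(z)=|z_1z_4-z_2z_3|^{1/4}$ is smooth. With $L(u)=K(u)+uK'(u)$, put
\begin{align*}
\ell(x)&=h^{-1}\nabla_z\Phi(x/h,v(x))=h^{-1}L(xa(x)/h)\nabla A(v(x)),\\
\Delta_i&=\frac1n\sum_{j\ne i}\{V_j(X_i)-v(X_i)\}
\end{align*}
for $x\in W$ and $X_i\in W$, and set them equal to $0$ otherwise. The denominator, the numerator and the linearized numerator are
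\[
\hat D=\frac1n\sum_i\hat w_i,\qquad \hat N=\frac1n\sum_i\hat w_iY_i,\qquad
\Lambda=\frac1n\sum_i\{w_i+\ell(X_i)\cdot\Delta_i\}Y_i .
\]

Below, $s=1$ is always allowed, and $s=2$ is allowed if $E\varepsilon_1^4<\infty$. Near $0$ we have $EV_1=K_b*v$, and $v$ is $C^3$. Thus, with $\beta=EV_1-v$, uniformly near $0$,
\begin{equation}\label{pilot}
|\beta(x)|+|\beta'(x)|\le Cb^2,\qquad E|V_1(x)|^{2s}\le Cb^{1-4s}.
\end{equation}
Given $(X_i,Y_i)$, the vector $\Delta_i$ is a sum of independent terms. By (\ref{pilot}), its second moment is at most $C(b^4+n^{-1}b^{-3})$. If $s=2$, its fourth moment is at most $C(b^8+n^{-2}b^{-6}+n^{-3}b^{-7})$. Hence
\begin{equation}\label{Delta}
E(|\Delta_i|^{2s}\mid X_i,Y_i)\le CU^{2s}.
\end{equation}

The proof of Theorem \ref{T3} uses one lemma on $\hat D$ and one on $\Lambda$. Both need only $\sigma^2<\infty$.

\begin{lemma}\label{lower}
For suitable $\kappa$ and $C$, the event $G=\{\hat D\ge\kappa,\ \sum_iJ_i\le Cnh\}$ satisfies $P(G^c)=O(n^{-5})$.
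\end{lemma}

\begin{proof}
Bernstein's inequality handles $\sum_iJ_i$. By continuity, there are $u_0$ and $\eta>0$ such that $\Phi(u,z)\ge\eta$ whenever $|u-u_0|\le\eta$ and $|z-v(0)|\le2\eta$. Inside $\{x:|x/h-u_0|\le\eta\}$, place $m\asymp h/b$ intervals of length $b$, more than $2Tb$ apart. On them $|EV_1-v(0)|\le\eta$.

Put $\xi=\hat v-EV_1$. Call one of these intervals $I$ \emph{good} if $\sup_I|\xi|\le\eta$ and $I$ contains at least $f(0)nb/2$ of the $X_i$. If at least half of the intervals are good, then $\hat D\ge\eta f(0)mb/(4h)\ge\kappa$.

Now let the number of observations be an independent Poisson variable with mean $n$, keeping $n$ unchanged elsewhere in the definitions. Whether $I$ is good depends only on the observations with $X_i$ within $Tb$ of $I$, so these events become independent. In this model,
\[
E|\xi(x)|^2=\frac{E|V_1(x)|^2}n\le\frac C{nb^3},\qquad E|\xi'(x)|^2=\frac{E|V_1'(x)|^2}n\le\frac C{nb^5}.
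\]
Also $\sup_I|\xi|^2\le2b^{-1}\int_I|\xi|^2+2b\int_I|\xi'|^2$. Apply Chebyshev's inequality to $\sup_I|\xi|$ and to the number of points in $I$. It shows that $I$ fails to be good with probability at most $\rho=C/(nb^3)$. Since $m\to\infty$ and $\rho\to0$, the probability that more than half fail is at most
\[
2^m\rho^{m/2}\le(\rho/m^3)^{10}\le C(nh^3)^{-10}\le Cn^{-40/7}.
\]
The Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. Conditioning on this value restores the original model and multiplies the bound by at most $e\sqrt n$.
\end{proof}

\begin{lemma}\label{linear}
$E\Lambda=f(0)\theta h^4+o(h^4)$ and $\|\Lambda-E\Lambda-S_{K_*}\|_2=o(\delta)$.
\end{lemma}

\begin{proof}
Let $M(u)=uL(u)$. Then $M$ is odd and $K_*=K-M'/4$. Let $\psi=fr\ell$, which vanishes outside $W$. We have
\[
\psi(hu)=f(hu)\,\frac{r(hu)}h\,L(ua(hu))\nabla A(v(hu)).
\]
Expanding this expression and its derivative in $u$ gives, uniformly in $x$,
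\begin{equation}\label{psi}
\psi(x)=M(a_0x/h)\gamma+O(h),\qquad \psi'(x)=\frac{a_0}hM'(a_0x/h)\gamma+O(1),
\end{equation}
where $\gamma=f(0)r'(0)\nabla A(v(0))/a_0$. Since $v(0)=(f(0),0,f'(0),f(0)r'(0))$, the last two coordinates of $\gamma$ are $\gamma_3=0$ and $\gamma_4=1/4$.

Write
\[
\Lambda=\frac1n\sum_iw_iY_i+\frac1{n^2}\sum_{i\ne j}H_{ij},\qquad H_{ij}=Y_i\,\ell(X_i)\cdot\{V_j(X_i)-v(X_i)\}.
\]
By (\ref{psi}) and the oddness of $M$, $\int\psi=O(h^2)$. Hence by (\ref{pilot}),
\[
EH_{12}=\int\psi\cdot\beta=\beta(0)\cdot\int\psi+O(b^2h^2)=O(b^2h^2)=o(h^4).
\]
With Proposition \ref{bias}, this proves the first claim.

For the second claim, use Hoeffding's decomposition $H_{ij}=EH_{12}+\chi_i+\omega_j+H^0_{ij}$. Here $\chi_i$ and $\omega_j$ are the centered conditional expectations of $H_{ij}$ given the $i$th and the $j$th observation. The remainders $H_{ij}^0$ are centered, and they are orthogonal for distinct sets $\{i,j\}$. Therefore
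\[
E\Big(\frac1{n^2}\sum_{i\ne j}H^0_{ij}\Big)^2\le\frac{2EH_{12}^2}{n^2}\le\frac C{n^2hb^3}=o(\delta^2).
\]
The variable $\chi_i$ is the centered version of $Y_i\ell(X_i)\cdot\beta(X_i)$, so $\|n^{-1}\sum_i\chi_i\|_2\le Cb^2\delta$. Finally, $\omega_j$ is the centered version of
\[
\int\psi\cdot V_j=\int K_b(x-X_j)\big\{\psi_1(x)-\psi_3'(x)+(\psi_2(x)-\psi_4'(x))Y_j\big\}dx,
\]
where we have integrated by parts. This vanishes unless $|X_j|\le Ch$, and in that case $Y_j=\varepsilon_j+O(h)$. By (\ref{psi}), the functions $\psi_1,\psi_2,\psi_3'$ are $O(1)$. Also $\psi_4'(x)=a_0M'(a_0X_j/h)/(4h)+o(1/h)$ uniformly for $|x-X_j|\le Tb$, because $b=o(h)$. Thus
\[
w_jY_j+\int\psi\cdot V_j=\frac{a_0}hK_*(a_0X_j/h)\varepsilon_j+o(1/h)(1+|\varepsilon_j|)1_{|X_j|\le Ch},
\]
with a uniform $o(1/h)$. The error terms are $i.i.d.$ with second moment $o(1/h)$, so their centered average is $o(\delta)$ in $L^2$. The factor $(n-1)/n$ that multiplies the projections changes $\Lambda-E\Lambda$ by only $O(\delta/n)$ in $L^2$.
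\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\textbf{Step 1}. We linearize the weights. For $x\in W$ and \emph{every} $y\in\mathbb R^4$,
\[
|\Phi(x/h,v(x)+y)-\Phi(x/h,v(x))-h\ell(x)\cdot y|\le C\min(|y|,|y|^2).
\]
For small $y$ this is Taylor's theorem. For all other $y$ it follows from $0\le\Phi(u,z)\le C(1+|z|^{1/2})$ and $|h\ell|\le C$.

Take $x=X_i$ and $y=\hat v(X_i)-v(X_i)=\Delta_i+e_i$, where $e_i=\{V_i(X_i)-v(X_i)\}/n$. By (\ref{band}), $|e_i|\le CU^2(1+|Y_i|)$. Since $|y|\le2\max(|\Delta_i|,|e_i|)$, we obtain
\[
|\hat w_i-w_i-\ell(X_i)\cdot\Delta_i|\le\frac{CJ_i}h\big\{\min(|\Delta_i|,|\Delta_i|^2)+U^2(1+|Y_i|)\big\}.
\]
On $G$, Jensen's inequality gives $|(nh)^{-1}\sum_iJ_ix_i|^s\le C(nh)^{-1}\sum_iJ_i|x_i|^s$ for any numbers $x_i$ and both values of $s$. Taking expectations and using (\ref{Delta}), we get
\begin{equation}\label{lin}
\|(\hat N-\Lambda)1_G\|_s\le CU^2,\qquad \|(\hat D-\bar D)1_G\|_2\le CU .
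\end{equation}
The first bound uses $2s$ moments of the errors. The second uses only two, because $|\hat w_i-w_i|\le Ch^{-1}J_i\{|\Delta_i|+U^2(1+|Y_i|)\}$.

\medskip\noindent\textbf{Step 2}. We prove (\ref{truebias}). Let $\zeta=1_G/\hat D-1/d$. Then $|\zeta|\le C$, and $\|\zeta\|_2\le CU$ by (\ref{den}), (\ref{lin}) and Lemma \ref{lower}. We have the identity
\begin{equation}\label{ratio}
\hat r=\Lambda/d+\zeta\Lambda+R,\qquad R=\hat r1_{G^c}+(\hat N-\Lambda)1_G/\hat D .
\end{equation}
The weights are non-negative, so $|\hat r|\le\max_iJ_i|Y_i|$ and $E|\hat r|^{2s}\le Cn$. By the Cauchy-Schwarz inequality and Lemma \ref{lower}, $\|\hat r1_{G^c}\|_s\le C/n$. With (\ref{lin}) and (\ref{band}), this gives $\|R\|_s=o(h^4)$.

By Lemma \ref{linear} and (\ref{clt}), $\|\Lambda\|_2\le C(h^4+\delta)$. Hence $E|\zeta\Lambda|\le CU(h^4+\delta)=o(h^4)$. Taking $s=1$, we conclude that
\begin{equation}\label{L1}
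E|\hat r-\Lambda/d|=o(h^4).
\end{equation}
Now (\ref{truebias}) follows from Lemma \ref{linear}.

\medskip\noindent\textbf{Step 3}. We prove (\ref{truemse}). Here $s=2$, and independence gives $\|S_{K_*}\|_4\le C\delta$. Also $\|\zeta\|_4\to0$, since $\zeta$ is bounded and tends to $0$ in $L^2$. By Lemma \ref{linear},
\[
\|\zeta\Lambda\|_2\le\|\zeta\|_4\,\|E\Lambda+S_{K_*}\|_4+o(\delta)=o(h^4+\delta).
\]
Therefore (\ref{ratio}) gives $\|\hat r-\theta h^4-S_{K_*}/f(0)\|_2=o(h^4+\delta)$. Since $ES_{K_*}=0$, (\ref{truemse}) follows from (\ref{clt}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Here $h\to0$ and $h^4=O(\delta)$. By (\ref{L1}) and Lemma \ref{linear}, $\hat r=\theta h^4+S_{K_*}/f(0)+o_P(\delta)$. Apply (\ref{clt}).
\end{proof}

This completes the proofs of the theorems. It remains to verify the examples.

\begin{proof}[Proof of Proposition \ref{counter}]
(i) Drop the normalizing constant of $K$. On $[-1,1]$,
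\[
4K_*(u)=3(1-u^2)^5+40u^2(1-u^2)^4-80u^4(1-u^2)^3 .
\]
The beta integrals $I_k=\int_{-1}^1u^{2k}(1-u^2)^{10-k}du$ satisfy $I_k/I_0=\frac1{20},\frac1{120},\frac1{384},\frac1{768}$ for $k=1,2,3,4$. Hence
\[
16\int K_*^2=9I_0+240I_1+1120I_2-6400I_3+6400I_4=22I_0=22\int K^2 .
\]

(ii) Let the errors be centered and bounded below, with density proportional to $y^{-3}(\log y)^{-2}$ for large $y$. Their variance is finite. For a small fixed $\eta>0$, let $\Omega_j$ be the event that $n\le\varepsilon_j\le2n$, $|X_j|\le\eta hb^{1/4}$, and
\[
\max_{i\ne j}\varepsilon_i<n,\qquad|\Delta_j|\le U^{1/2},\qquad\frac1n\sum_{i\ne j}\frac{J_i}{|X_i|}\le\log^2n .
\]
Given $(X_j,\varepsilon_j)$, the three displayed conditions hold with probability tending to $1$ uniformly, by Markov's inequality. For the second, use (\ref{Delta}). For the third, use $P(\min_i|X_i|<n^{-2})\to0$ and $E\{J_1/|X_1|;|X_1|\ge n^{-2}\}\le C\log n$. The events $\Omega_j$ are disjoint, so
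\[
P\Big(\bigcup_j\Omega_j\Big)\ge\frac{\kappa hb^{1/4}}{n\log^2n}.
\]
Since $K'(0)=0$, on $\Omega_j$ we have
\[
\hat v(X_j)=v(0)+\big(0,K(0)Y_j/(nb),0,0\big)+o(1).
\]
As $f'(0)\ne0$, this gives $A(\hat v(X_j))\asymp b^{-1/4}$. If $\eta$ is small enough, it follows that $\hat w_j\asymp h^{-1}b^{-1/4}=o(n)$. The other weights satisfy $\hat w_i\le CJ_i/|X_i|$, because $uK(u)$ is bounded. Thus $\hat D\le C\log^2n$ on $\Omega_j$. The $Y_i$ with $J_i=1$ are bounded below, so on $\Omega_j$,
\[
\hat r\ge\frac{\hat w_jY_j}{n\hat D}-C\ge\frac{\kappa}{hb^{1/4}\log^2n}.
\]
Consequently $nh\,E\hat r^2\ge\kappa b^{-1/4}(\log n)^{-6}\to\infty$, and $nh=n^{8/9}$.
\end{proof}

\end{document}
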